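# Simultaneous Marshall inequalities in $k$-monotone estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which Marshall inequalities, at different levels of integration and in a common $L_p$ norm, a single estimator of a $k$-monotone density can satisfy against all $k$-monotone distributions, with a constant independent of the sample. The answer depends on parity. In the supremum norm, two consecutive levels can always be combined, the levels $j,j+1,j+2$ can be combined if and only if $k+j$ is odd, and levels three or more apart can never be combined.

*Key words and phrases:* Convex density, $k$-monotone density, Marshall's lemma, Separation by polynomials, Simultaneous approximation, Stop-loss distance.

## 1 Introduction and main result

### 1.1 Marshall's lemma in monotone and convex estimation

Let $\mathbb G_n$ be the empirical distribution function of $X_1,\dots,X_n>0$. Marshall (1970) showed that its least concave majorant $\widehat G_n$ satisfies
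$$\|\widehat G_n-G\|_\infty\le\|\mathbb G_n-G\|_\infty$$
for every concave $G$. Dümbgen, Rufibach and Wellner (2007) obtained an analogue with the factor 2 for the Least Squares estimator (LSE) of a convex density, introduced by Groeneboom, Jongbloed and Wellner (2001).

Balabdaoui and Rufibach (2008) moved one level higher. With $\mathbb H_n(t)=\int_0^t\mathbb G_n$ and $\widehat H_n$ the second integral of the LSE, they stated that
$$\|\widehat H_n-H\|_\infty\le\|\mathbb H_n-H\|_\infty\quad\text{whenever }H''\text{ is convex}.\tag{1.1}$$
They also suggested a version for the $k$-th integral in $k$-monotone estimation. The Kiefer–Wolfowitz theorem of Balabdaoui and Wellner (2007) uses the first and the second inequality for the same estimator.

### 1.2 Two inequalities for one estimator

Inequality (1.1) does not hold as stated. For $n=1$ and $X_1=1$, the LSE is $\frac29(3-t)_+$, so that
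$$\mathbb H_1(t)=t-1+(1-t)_+,\qquad \widehat H_1(t)=t-1+(1-t/3)_+^3.$$
The function $H(t)=t-1+(1-t/2)_+^3$ has a convex second derivative and $\|\mathbb H_1-H\|_\infty=1/8$, whereas $\widehat H_1(1)-H(1)=37/216>1/8$. The error lies in Proposition 2.4 of their preprint, which is violated on a knot interval $[a,b]$ by $H=\widehat H_n-(t-a)(b-t)$.

Any one Marshall inequality can be secured, with a constant close to 2, by a minimum distance estimator. That estimator changes with the distance, however. We therefore ask whether *some* estimator satisfies the first and the second inequality together, with finite constants, and more generally which levels can be combined. We have not found this question in the literature.

### 1.3 Marshall inequalities at an arbitrary level

We identify measures with their distribution functions and put $x_+^0=1_{\{x>0\}}$. For $k\ge1$, let $\mathcal M_k$ be the class of finite measures $G$ on $(0,\infty)$ with a $k$-monotone density. By Williamson (1956), these are the integrable functions of the form
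$$g(x)=\int\frac{(\theta-x)_+^{k-1}}{(k-1)!}\,d\nu(\theta)\tag{1.2}$$
with a nonnegative *mixing measure* $\nu$ on $(0,\infty)$. Let $\mathcal D_k$ consist of the probability measures in $\mathcal M_k$. They are the mixtures of the laws $B_\theta$ with densities $k(\theta-x)_+^{k-1}/\theta^k$. Monotone and convex densities correspond to $k=1$ and $k=2$.

For $j\ge1$ and $1\le p\le\infty$, define
$$T_jF(t)=\int\frac{(x-t)_+^{j-1}}{(j-1)!}\,dF(x),\qquad d_{j,p}(F,G)=\|T_jF-T_jG\|_{L_p(0,\infty)}.$$
We also write $T_0F$ for the density of $F$ when it exists. One of the two arguments of $d_{j,p}$ will always have bounded support, and the value $\infty$ is allowed. Thus $d_{1,\infty}$ is the Kolmogorov distance, $d_{1,1}$ the Wasserstein distance and $d_{2,\infty}$ the stop-loss distance.

Fix $k$ and $p$. We call a set $J$ of levels *compatible* if there are a constant $\kappa<\infty$ and an estimator $\widehat G_n\in\mathcal D_k$ such that, for every $n$ and every sample,
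$$d_{j,p}(\widehat G_n,G)\le\kappa\,d_{j,p}(\mathbb G_n,G)\qquad\text{for all }j\in J\text{ and }G\in\mathcal D_k.\tag{1.3}$$

### 1.4 The compatible levels

Attach to the distance $d_{j,p}$ the index
$$\sigma(j,p)=k+j-1+1/p.$$
The propositions used to prove the following theorem are given in Section 2.

**Theorem 1.1.** *Let $k\ge1$, $1\le p\le\infty$, and let $J$ be a nonempty finite set of positive integers. Then $J$ is compatible if and only if no even integer lies strictly between $\sigma(\min J,p)$ and $\sigma(\max J,p)$.*

*Proof.* Suppose that there is no such integer. Then there is an even $r\ge0$ with $r\le\sigma(j,p)\le r+2$ for all $j\in J$. Put
$$\Delta_j=\inf_{G\in\mathcal D_k}d_{j,p}(\mathbb G_n,G)<\infty.$$
For $G\in\mathcal D_k$, the distribution $(-1)^{k+j}(T_jG)^{(k+j)}=\nu$ is nonnegative on $(0,\infty)$, and this property passes to $L_p$ limits. For $\mathbb G_n$, the same distribution is a combination of $k$-th derivatives of point masses, which is not a measure. Hence $\Delta_j>0$.

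Among the finite mixtures of the $B_\theta$, choose $\widehat G_n$ so that the criterion
$$\max_{j\in J}\ d_{j,p}(\mathbb G_n,G)/\Delta_j\tag{1.4}$$
is within 1 of its infimum. Taking the first such element in a list of the mixtures with rational parameters makes the choice measurable. By Proposition 2.4 with $\epsilon_j=2\Delta_j$, the infimum is at most $2C$, where $C$ does not depend on the sample. Therefore, for $G\in\mathcal D_k$,
$$d_{j,p}(\widehat G_n,G)\le(2C+1)\Delta_j+d_{j,p}(\mathbb G_n,G)\le(2C+2)\,d_{j,p}(\mathbb G_n,G).$$

Conversely, suppose that an even integer strictly separates the indices of $j_1=\min J$ and $j_2=\max J$. Given $\kappa$, take $F$, $G_1,G_2$ and $\epsilon_1,\epsilon_2$ from Proposition 2.5, and draw an i.i.d. sample from $F$. Since $F$ is supported by $[0,3]$,
$$d_{j_i,p}(\mathbb G_n,F)\le C\|\mathbb G_n-F\|_\infty\to0\quad\text{almost surely}.$$
Thus $d_{j_i,p}(\mathbb G_n,G_i)<\epsilon_i$ for $i=1,2$ and all large $n$. For these samples no element of $\mathcal D_k$, or even of $\mathcal M_k$, satisfies (1.3). $\square$

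Table 1: The maximal compatible sets of levels.

| | $k$ odd (e.g. monotone) | $k$ even (e.g. convex) |
|---|---|---|
| $p=\infty$ | $\{1,2\},\{2,3,4\},\{4,5,6\},\dots$ | $\{1,2,3\},\{3,4,5\},\dots$ |
| $1<p<\infty$ | $\{1\},\{2,3\},\{4,5\},\dots$ | $\{1,2\},\{3,4\},\dots$ |
| $p=1$ | $\{1,2,3\},\{3,4,5\},\dots$ | $\{1,2\},\{2,3,4\},\{4,5,6\},\dots$ |

The law $F$ in the second half of the proof need not belong to the model. Still, the samples with $d_{j_i,p}(\mathbb G_n,G_i)<\epsilon_i$, $i=1,2$, form an open set. For large $n$ this set is nonempty, so it has positive probability under an exponential law, for instance.

**Convex estimation.** Put $H_F(t)=\int_0^tF$. For distributions with finite means,
$$H_F-H_G=T_2(F-G)-T_2(F-G)(0),$$
so $\|H_F-H_G\|_\infty$ and $d_{2,\infty}(F,G)$ agree within a factor 2. For $k=2$, $p=\infty$ and $J=\{1,2,3\}$, the estimator defined by (1.4) therefore has a piecewise linear convex density and satisfies
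$$\|\widehat G_n-G\|_\infty\le\kappa\|\mathbb G_n-G\|_\infty,\qquad\|H_{\widehat G_n}-H_G\|_\infty\le4\kappa\|\mathbb H_n-H_G\|_\infty$$
for all $G\in\mathcal D_2$. It satisfies the third inequality as well, and no estimator can add the fourth. Note that the competitors here are distributions, while (1.1) allowed any function with a convex second derivative.

The index also identifies a difficulty with Least Squares. For $k=2$ we have $\sigma(0,2)=3/2<2<3=\sigma(2,\infty)$. By Proposition 2.5, a rule that approximates every bounded density within a constant factor of its $L_2$ distance to $\mathcal D_2$ cannot satisfy a second Marshall inequality for all such inputs.

**The case $k>2$.** The extension suggested by Balabdaoui and Rufibach (2008) concerns level $k$. By Theorem 1.1, the set $\{1,k\}$ is compatible in the supremum norm if and only if $k\le2$.

The negative part also applies to their formulation, which uses integrals from the origin and all $H$ with $(-1)^kH^{(k+j-2)}$ convex. Indeed, if $F$ has bounded support, its $j$-fold integral is $\pi_F+(-1)^jT_jF$ with a polynomial $\pi_F$ of degree less than $j$. Take $H=\pi_{\mathbb G_n}+(-1)^jT_jG$ and use the fact that tail integrals vanish at infinity. This turns an inequality in their form into (1.3), with the constant doubled. So for $k\ge3$ no compactly supported estimator in $\mathcal M_k$, including the LSE, satisfies both the first and the $k$-th inequality.

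**Connections to approximation theory.** For linear subspaces, simultaneous near-best approximation is dual to a splitting property called $K$-closedness; see Pisier (1992) and Kislyakov and Kruglyak (2013). We use this idea for a convex set, where it leads to splitting a nonnegative function into nonnegative parts of different smoothness. Patching nonnegative local approximants is a known device, used for example by Fefferman, Israel and Luli (2017). Leviatan and Prymak (2005) approximate a 3-monotone function through convex approximants of its derivative, but there the target itself obeys the shape constraint.

We have not determined the best constants in (1.3). When $p$ varies with the level, we prove only that the index condition is necessary.

## 2 Intermediate results and proofs

Below, $C$ denotes constants that depend only on $k$, the levels, the exponents and $r$. We write $\|\cdot\|_S$ for the (essential) supremum norm on $S$. Derivatives are understood in the weak sense.

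### 2.1 The results

The existence of a separating polynomial in our first proposition is due to Wąsowicz (1996). We also need an error bound, and include a full proof.

**Proposition 2.1.** *Let $s\ge1$, and let $u\le v$ be continuous functions with bounded $s$-th derivatives on a compact interval $S$. Suppose that $u^{(s)}\le0\le v^{(s)}$ on $S$, or that $v^{(s)}\le0\le u^{(s)}$ on $S$. Then there is a polynomial $R$ of degree less than $s$ such that*
$$u\le R\le v,\qquad\|v-R\|_S\le|S|^s\|v^{(s)}\|_S.$$

Parity enters in the next result, because a nonnegative polynomial has no interior zero of odd order.

**Proposition 2.2.** *For each even $r\ge0$ there is a constant $K$ with the following property. Let $\phi=P+e\ge0$ on $[-2,2]$, where $P$ is a polynomial of degree at most $r+2$, $e$ is continuous, and $|e^{(s)}|\le\eta$ for $0\le s\le r$. If*
$$\|P\|_{[-2,2]}\ge K\big(\eta+|P^{(r+2)}|\big),\tag{2.1}$$
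*then there is a smooth $\psi$ on $[-1,1]$ with $0\le\psi\le\phi$ and $\|\psi-P\|_{C^{r+3}[-1,1]}\le C\eta$.*

Let $1/p+1/q=1$. Let $E_q$ be $L_q(0,\infty)$ if $q>1$, and the space of finite signed measures on $[0,\infty)$ if $q=1$, with norm $\|\cdot\|_q$. Regarding functions as measures, put
$$I^m\mu(x)=\int\frac{(x-t)_+^{m-1}}{(m-1)!}\,d\mu(t).$$
For $m>k$, let $V_m$ be the space of functions $\alpha(x)=bx^k+I^m\mu(x)$ on $[0,\infty)$, with $b\in\mathbb R$ and $\mu\in E_q$. Let $[\alpha]_m$ be the smallest $\|\mu\|_q$ in such a representation. The representation is unique, apart from an atom at 0 when $m=k+1$ and $q=1$. The free term $bx^k$ will account for the constraint of total mass one.

**Proposition 2.3.** *Let $r\ge0$ be even, and let $L$ be a nonempty set of integers $m>k$ satisfying $r\le m-1/q\le r+2$. Let $\epsilon_m>0$ and $\alpha_m\in V_m$ for $m\in L$, and suppose that $\phi=\sum_m\alpha_m\ge0$. Then there are nonnegative $\phi_m\in V_m$ such that*
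$$\phi=\sum_m\phi_m,\qquad\sum_m\epsilon_m[\phi_m]_m\le C\sum_m\epsilon_m[\alpha_m]_m.$$

By duality, this gives simultaneous approximation.

**Proposition 2.4.** *Let $r\ge0$ be even, and let $J$ be a nonempty set of positive integers with $r\le\sigma(j,p)\le r+2$ for $j\in J$. Let $F$ be a distribution on $(0,\infty)$ with bounded support. Suppose that $G_j\in\mathcal D_k$ and $\epsilon_j\in(0,\infty)$ satisfy $d_{j,p}(F,G_j)\le\epsilon_j$ for $j\in J$. Then there is a finite mixture $G$ of the $B_\theta$ with $d_{j,p}(F,G)\le C\epsilon_j$ for all $j\in J$.*

The obstruction holds more generally, for different exponents and also at level 0.

**Proposition 2.5.** *Let $j_1,j_2\ge0$ and $p_1,p_2\in[1,\infty]$, and suppose that $\sigma(j_1,p_1)<r<\sigma(j_2,p_2)$ for an even integer $r$. Write $d_i=d_{j_i,p_i}$. For every $\kappa<\infty$ there are a distribution $F$ on $[0,3]$ with bounded density, $G_1,G_2\in\mathcal D_k$, and finite numbers $\epsilon_i>d_i(F,G_i)$ such that no $G\in\mathcal M_k$ satisfies*
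$$d_1(G,G_1)\le\kappa\epsilon_1\quad\text{and}\quad d_2(G,G_2)\le\kappa\epsilon_2.\tag{2.2}$$

### 2.2 Proofs

*Proof of Proposition 2.1.* Mollifying $u$ and $v$ preserves the hypotheses on a slightly smaller interval and does not increase $\|v^{(s)}\|$. The resulting polynomials are bounded, and any limit point has the required properties. We may thus assume that $u$ and $v$ are smooth.

At any $s+1$ distinct points, the $s$-th divided differences of $u$ and $v$ have opposite weak signs. Some convex combination of $u$ and $v$ therefore has divided difference zero, and agrees at these points with a polynomial of degree less than $s$. Such polynomials form a space of dimension $s$, in which the constraints $u(x)\le R(x)\le v(x)$ at any $s$ distinct points define a compact set. By Helly's theorem, the set of $R$ with $u\le R\le v$ on $S$ is nonempty and compact.

Choose such an $R$ maximizing $\int_SR$, and put $w=v-R\ge0$. Suppose that $w$ has fewer than $s$ zeros in $S$, counting multiplicities. Let $\omega$ be a polynomial of degree less than $s$ with exactly these zeros. Then $w/\omega$ extends to a continuous function without zeros. After changing the sign of $\omega$ if necessary, $w/\omega\ge t$ for some $t>0$. It follows that $0\le t\omega\le w$, and $R+t\omega$ contradicts maximality.

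Hence $w$ has at least $s$ zeros. By Rolle's theorem each of $w,\dots,w^{(s-1)}$ vanishes somewhere in $S$. Successive integration gives $\|w\|_S\le|S|^s\|v^{(s)}\|_S$. $\square$

*Proof of Proposition 2.2.* If $\eta=0$, take $\psi=P$. Otherwise normalize so that $\|P\|_{[-2,2]}=1$. Then $P\ge-1/K$ and $|P^{(r+2)}|\le1/K$. We claim that there is $c>0$, depending only on $r$, such that for all large $K$
$$\max_{0\le s\le r}|P^{(s)}(x)|\ge2c\qquad\text{for }x\in[-1,1].\tag{2.3}$$
If not, compactness yields a nonzero polynomial of degree at most $r+1$, nonnegative on $[-2,2]$, whose derivatives of orders $0,\dots,r$ vanish at some $x_0\in[-1,1]$. It is a multiple of $(x-x_0)^{r+1}$, which changes sign since $r$ is even. This proves (2.3). We also require $K\ge2/c$, so that $\lambda=\eta/c\le1/2$.

The derivatives of $P$ are bounded by $C$. We can therefore fix, independently of $P$, a finite smooth partition of unity on $[-1,1]$ whose supports $S$ are intervals so short that each of $P,\dots,P^{(r)}$ varies by at most $c$ on $S$. It suffices to construct $\psi$ on each $S$, since the partition of unity then patches the pieces together.

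By (2.3), there is $s\le r$ with $|P^{(s)}|\ge c$ on $S$. Put
$$u=-(1-\lambda)P,\qquad v=\lambda P+e.$$
Then $v-u=\phi\ge0$ and $\|v\|_S+\|v^{(s)}\|_S\le C\eta$. Moreover, $v^{(s)}$ has the weak sign of $P^{(s)}$, and $u^{(s)}$ has the opposite sign.

If $s\ge1$, Proposition 2.1 gives a polynomial $R$ with $u\le R\le v$ and $\|R\|_S\le C\eta$. If $s=0$, then $P\ge-\eta>-c$ forces $P\ge c$ on $S$, and $R=0$ has these properties. In both cases $\psi=R-u$ lies between 0 and $\phi$. Finally, $\psi-P=R-\lambda P$ is a polynomial of degree at most $r+2$ that is bounded by $C\eta$ on $S$. Its derivatives are therefore bounded by $C\eta$ too. $\square$

*Proof of Proposition 2.3.* We use induction on the number of elements of $L$, which is at most three. The case of one element is trivial, so suppose there are at least two. We first show that for every $h>0$ there is $\psi$ with $0\le\psi\le\phi$ such that, for each $l\in L$,
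$$\gamma_l:=\psi-\sum_{m>l}\alpha_m\in V_l,\qquad h^l[\gamma_l]_l\le CN,\quad\text{where }N=\sum_mh^m[\alpha_m]_m.\tag{2.4}$$
Since $[\alpha(h\,\cdot)]_m=h^{m-1/q}[\alpha]_m$, it is enough to prove this for $h=1$.

*Step 1: local polynomials.* Write $\alpha_m=b_mx^k+I^m\mu_m$ with $\|\mu_m\|_q=[\alpha_m]_m$. Let $S_i=[i-1,i+1]$ for $i\ge1$, $Q_1=[0,2]$, and $Q_i=[i-2,i+2]$ for $i\ge2$. Put
$$e_{i,m}=I^m(1_{Q_i}\mu_m),\qquad e_i=\sum_me_{i,m},\qquad\eta_i=\sum_m\|1_{Q_i}\mu_m\|_q.$$
The $Q_i$ have bounded overlap, so $\|(\eta_i)\|_{\ell_q}\le CN$. On $Q_i$,
$$|e_{i,m}^{(s)}|\le C\eta_i\quad\text{for }s<m,\text{ and also for }s=m\text{ if }q=\infty.\tag{2.5}$$
As $m\ge r+1/q$, this covers all $s\le r$.

On $Q_i$, the function $\alpha_m-e_{i,m}$ is a polynomial of degree less than $m$. Hence $P_i=\phi-e_i$ is a polynomial of degree at most $r+1+1/q$ there. Since $P_{i+1}-P_i=e_i-e_{i+1}$ on $[i,i+1]$, equivalence of norms on polynomials gives
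$$\|P_{i+1}-P_i\|_{C^{r+3}[i,i+1]}\le C(\eta_i+\eta_{i+1}).\tag{2.6}$$

*Step 2: exceptional intervals.* Let $A_i$ be the constant $P_i^{(r+2)}$. Call $i\ge2$ *exceptional* if $\|P_i\|_{Q_i}<2K|A_i|$, with $K$ from Proposition 2.2. We claim that
$$\sum_{i\text{ exceptional}}|A_i|\le CN.\tag{2.7}$$
There are no exceptional indices unless $q=1$ and $r+3\in L$. In that case $k<\min L\le r+2$, so $A_i=\mu_{r+3}([0,i-2))$ and $|A_i|\le N$. Put $y_i=P_i^{(r+1)}(i)$. By (2.6),
$$|y_{i+1}-y_i-A_i|+|A_{i+1}-A_i|\le C(\eta_i+\eta_{i+1}).\tag{2.8}$$
There is a constant $M>1$, depending only on $r$, such that $|y_i|\le(M-1)|A_i|$ for exceptional $i$. The function
$$\Phi(y,A)=\operatorname{sgn}(A)\operatorname{sgn}(y)\min\{|y|,M|A|\}$$
is Lipschitz on $\mathbb R^2$. The difference $\Phi(y+A,A)-\Phi(y,A)$ is always nonnegative, and it equals $|A|$ when $|y|\le(M-1)|A|$. Using (2.8) and telescoping, we get for every $n\ge2$
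$$\begin{aligned}
\sum_{i\le n,\ i\text{ exceptional}}|A_i|&\le\sum_{i=2}^n\big\{\Phi(y_i+A_i,A_i)-\Phi(y_i,A_i)\big\}\\
&\le\Phi(y_{n+1},A_{n+1})-\Phi(y_2,A_2)+C\sum_i\eta_i\ \le\ CN.
\end{aligned}$$
This proves (2.7). Put $\zeta_i=\eta_i+|A_i|$ for exceptional $i$, and $\zeta_i=\eta_i$ otherwise. In all cases $\|(\zeta_i)\|_{\ell_q}\le CN$.

*Step 3: local approximants.* We find smooth $\psi_i$ on $S_i$ such that
$$0\le\psi_i\le\phi,\qquad\|\psi_i-P_i\|_{C^{r+3}(S_i)}\le C\zeta_i.\tag{2.9}$$
Let $i\ge2$. By (2.5), the derivatives of $e_i$ of orders $0,\dots,r$ are bounded on $Q_i$ by $\eta=C\eta_i$. If (2.1) holds for $P_i$ and this $\eta$, after translation, we apply Proposition 2.2. If it fails, then either $\|P_i\|_{Q_i}<2K\eta$ or $i$ is exceptional. In both cases $\|P_i\|_{Q_i}\le C\zeta_i$, and we take $\psi_i=0$.

For $i=1$ we have $P_1=bx^k$ with $b=\sum_mb_m$. Since $m-1\ge k$, there is a constant $C_0$ with $|e_1(x)|\le C_0\eta_1x^k$ on $[0,2]$. Nonnegativity of $\phi$ implies $b\ge-C_0\eta_1$, and so $\psi_1=(b-C_0\eta_1)_+x^k$ satisfies (2.9).

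*Step 4: patching.* Take a smooth partition of unity $(\chi_i)$ on $[0,\infty)$, with $\chi_i$ supported by $S_i$ and with derivatives bounded uniformly in $i$. Put $\psi=\sum_i\chi_i\psi_i$, so that $0\le\psi\le\phi$. On $[i,i+1]$ only $\chi_i$ and $\chi_{i+1}$ contribute. Thus (2.6) and (2.9) give
$$\|\psi-P_i\|_{C^{r+3}[i,i+1]}\le C(\zeta_i+\zeta_{i+1}).$$
On this interval,
$$\gamma_l=(\psi-P_i)+\sum_{m\le l}(\alpha_m-e_{i,m})-\sum_{m>l}e_{i,m}.$$
The middle term is a polynomial of degree less than $l$. By (2.5), we obtain $|\gamma_l^{(l)}|\le C(\zeta_i+\zeta_{i+1})$. In the same way $|\gamma_l^{(l)}|\le C\zeta_1$ on $[0,1]$, where $\psi=\psi_1$.

By its definition, $\gamma_l$ has a locally Lipschitz derivative of order $l-1$ on $[0,\infty)$, and its Taylor polynomial of degree $l-1$ at 0 is a multiple of $x^k$. Hence $\gamma_l\in V_l$ and $[\gamma_l]_l\le\|\gamma_l^{(l)}\|_q\le CN$. This proves (2.4).

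*Step 5: choice of $h$.* Let $m_0=\min L$ and
$$h=\min_{m\in L,\ m>m_0}(\epsilon_m/\epsilon_{m_0})^{1/(m-m_0)},$$
and let the minimum be attained at $l$. After multiplying all $\epsilon_m$ by a common factor, we have $\epsilon_m\ge h^m$ on $L$, with equality at $m_0$ and $l$. Thus $N\le W:=\sum_m\epsilon_m[\alpha_m]_m$.

Put $\phi_{m_0}=\phi-\psi=\alpha_{m_0}-\gamma_{m_0}\ge0$. By (2.4),
$$\epsilon_{m_0}[\phi_{m_0}]_{m_0}+\epsilon_l[\gamma_l]_l\le CW.$$
Put $\phi_m=0$ for $m_0<m<l$. The remaining $\phi_m$ are obtained by applying the induction hypothesis to the nonnegative function $\psi=\gamma_l+\sum_{m>l}\alpha_m$, with the set $\{m\in L:m\ge l\}$. $\square$

*Proof of Proposition 2.4.* Let $F_\tau$ be the convolution of $F$ with the uniform law on $[0,\tau]$. As $\tau\to0$, we have $d_{j,p}(F,F_\tau)\to0$ unless $(j,p)=(1,\infty)$. In that case, uniform continuity of $G_1$ gives
$$d_{1,\infty}(F,F_\tau)\le\sup_t\{F(t)-F(t-\tau)\}\le2\epsilon_1+o(1).$$
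So $d_{j,p}(F,F_\tau)\le3\epsilon_j$ for all $j\in J$ and small $\tau$. Replacing $F$ by $F_\tau$ and $\epsilon_j$ by $4\epsilon_j$, we may assume that $F$ has a density.

Let $X=L_p(0,\infty)$ if $p<\infty$. If $p=\infty$, let $X$ be the space of continuous functions on $[0,\infty)$ vanishing at infinity. The dual of $X$ is $E_q$. Both $T_jF$ and $T_jG_j$ belong to $X$; for $p=\infty$ this follows from boundedness and dominated convergence. Whenever $T_jG\in X$ and $\mu\in E_q$, Fubini's theorem gives
$$\int T_jG\,d\mu=\int I^j\mu\,dG,\tag{2.10}$$
and both integrals converge absolutely.

Let $\Lambda$ be the infimum of $\max_jd_{j,p}(F,G)/\epsilon_j$ over the convex set of finite mixtures. We must show that $\Lambda\le C$, and may assume $\Lambda>0$. Apply the Hahn–Banach theorem in $X^J$ with the norm $\max_j\|x_j\|/\epsilon_j$. It gives $\mu_j\in E_q$ with $\sum_j\epsilon_j\|\mu_j\|_q=1$ and
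$$\sum_j\int T_j(B_\theta-F)\,d\mu_j\ge\Lambda\qquad\text{for all }\theta>0.$$
Put $w=\sum_jI^j\mu_j-c$, with the constant $c$ chosen so that $\int w\,dF=-\Lambda$. By (2.10), $\int w\,dB_\theta\ge0$ for every $\theta$. Consequently
$$\phi(\theta):=I^kw(\theta)=\frac{\theta^k}{k!}\int w\,dB_\theta\ge0.$$

Now $\phi(\theta)=\sum_jI^{k+j}\mu_j(\theta)-c\theta^k/k!$ and $\sigma(j,p)=k+j-1/q$. Proposition 2.3 therefore applies with $L=k+J$. It yields functions $w_j=I^j\tilde\mu_j-c_j$ such that
$$I^kw_j\ge0,\qquad\sum_jI^kw_j=I^kw,\qquad\sum_j\epsilon_j\|\tilde\mu_j\|_q\le C.$$
In particular $\sum_jw_j=w$ almost everywhere, and hence $F$-almost everywhere. If $\nu_j$ is the mixing measure of $G_j$, then (1.2) gives $\int w_j\,dG_j=\int I^kw_j\,d\nu_j\ge0$. Since $F$ and $G_j$ have the same mass, we conclude that
$$\Lambda=-\sum_j\int w_j\,dF\le\sum_j\int w_j\,d(G_j-F)=\sum_j\int T_j(G_j-F)\,d\tilde\mu_j\le\sum_j\epsilon_j\|\tilde\mu_j\|_q\le C.\qquad\square$$

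*Proof of Proposition 2.5.* Write $m_i=k+j_i$ and $\sigma_i=\sigma(j_i,p_i)$, and let $q_i$ be conjugate to $p_i$. The hypothesis implies $k\le m_1\le r<m_2$. For a measure $G$ with density (1.2), where $\nu$ may also be signed and compactly supported,
$$T_{j_i}G(t)=\int\frac{(\theta-t)_+^{m_i-1}}{(m_i-1)!}\,d\nu(\theta).\tag{2.11}$$

Fix a smooth $\rho$ supported by $[-1/4,1/4]$, with integral one and with vanishing moments of orders $1,\dots,m_2$. Put $\rho_h(\theta)=h^{-1}\rho((\theta-1)/h)$. Let $0<\delta<1/2$ and $\tau=\delta^2$. Define $G_1$, $G_2$ and $F$ by (1.2), using the mixing densities
$$a(\rho_\tau^{(r)})_+,\qquad a(\rho_\tau^{(r)})_-,\qquad a(\rho_\tau^{(r)})_+-a\rho_\delta^{(r)},$$
respectively. To each we add an atom at $\theta=3$ that makes the total mass of the resulting distribution equal to one.

Choose $a>0$ small, depending on $\delta$. Then these atoms are positive, and their contribution to the density dominates that of the other terms, which vanishes beyond $3/2$. Thus $G_1,G_2\in\mathcal D_k$, and $F$ is a distribution on $[0,3]$ with bounded density.

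By (2.11), $T_{j_1}(F-G_1)$ is the sum of $\pm a\rho_\delta^{(r-m_1)}$ and a term coming from the atoms. The latter has norm at most $Ca$, because $r\ge k$ implies $|\int\theta^k\rho_\delta^{(r)}(\theta)\,d\theta|\le k!$. Hence, for a suitable $C$,
$$d_1(F,G_1)<\epsilon_1:=Ca\,\delta^{\sigma_1-r}.$$

The atoms of $F$ and $G_2$ coincide, so $F-G_2$ has mixing density $a(\rho_\tau-\rho_\delta)^{(r)}$. Integration by parts gives
$$T_{j_2}(F-G_2)(t)=a\int\frac{(\theta-t)_+^{m_2-r-1}}{(m_2-r-1)!}\,(\rho_\tau-\rho_\delta)(\theta)\,d\theta.$$
By the moment conditions this vanishes for $|t-1|>\delta$, and it is bounded by $Ca\delta^{m_2-r-1}$ elsewhere. Hence
$$d_2(F,G_2)<\epsilon_2:=Ca\,\delta^{\sigma_2-r}.$$

Now suppose that $G\in\mathcal M_k$ satisfies (2.2). Let $\nu,\nu_1,\nu_2$ be the mixing measures of $G,G_1,G_2$. For smooth $\gamma$ with compact support in $(0,\infty)$, Taylor's formula and (2.11) give
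$$\Big|\int\gamma\,d(\nu-\nu_i)\Big|=\Big|\int\gamma^{(m_i)}(t)\,T_{j_i}(G-G_i)(t)\,dt\Big|\le\kappa\epsilon_i\|\gamma^{(m_i)}\|_{q_i}.\tag{2.12}$$

Take a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/4,1/4]$ and supported by $[-1/2,1/2]$. Put
$$\alpha(\theta)=(\theta-1)^r\chi(\theta-1),\qquad\beta(\theta)=(\theta-1)^r\chi\big((\theta-1)/\tau\big).$$
Then $\|\alpha^{(m_2)}\|_{q_2}\le C$ and $\|\beta^{(m_1)}\|_{q_1}\le C\tau^{r-\sigma_1}$. Since $r$ is even, $\alpha-\beta\ge0$. This difference vanishes on the support of $\nu_1$, so
$$0\le\int(\alpha-\beta)\,d(\nu-\nu_1).$$
On the other hand, $a\,r!=a\int\alpha\rho_\tau^{(r)}=\int\alpha\,d(\nu_1-\nu_2)$. Adding these two relations and applying (2.12), we obtain
$$a\,r!\le\int\alpha\,d(\nu-\nu_2)-\int\beta\,d(\nu-\nu_1)\le C\kappa a\big(\delta^{\sigma_2-r}+\delta^{r-\sigma_1}\big).$$
Both exponents are positive, and $C$ does not depend on $a$, $\delta$ or $G$. This is impossible once $\delta$ is small enough in terms of $\kappa$. $\square$
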